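# Near-Optimal Breakpoints and Branching for Piecewise Polyhedral Envelopes in Fixed Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study where breakpoints and branches should be placed in order to enclose the graph of a nonlinear map to a prescribed accuracy. The benchmark is the smallest number $N$ of arbitrary, possibly overlapping, convex pieces. The dimension, the domain, and the number of functions are fixed.

For every analytic map, we construct a triangulation whose special ordered set envelope has at most $N\log^{O(1)}(1/\epsilon)$ pieces. The tolerance may be a constant $\epsilon$, or it may grow from $\epsilon$ with the infeasibility and suboptimality of a point. For polynomial maps of bounded degree and a constant tolerance, we show that branch-and-refine with midpoint branching and linear changes of variables needs only $N\log^{O(1)}N$ leaves. This second result fails for a growing tolerance. For one polynomial in six variables, $\epsilon^{-4/48}$ simplices suffice up to logarithmic factors, while every tree that branches on hyperplanes needs $\Omega(\epsilon^{-5/48})$ leaves to reach the same accuracy.

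**Keywords:** Global optimization, piecewise envelopes, special ordered sets, branch-and-refine, anisotropic triangulations.

**AMS-MSC 2020:** 90C11, 90C26, 90C57, 41A15

## 1 Introduction

Many methods for nonconvex mixed-integer nonlinear programs replace the nonlinear functions by piecewise linear models. This approach is used for gas networks (Martin et al., 2006) and power systems (Leyffer et al., 2008), and its cost is governed by the number of pieces. We write the problem as

$$
\text{minimize } f_1(x)\quad\text{subject to}\quad f_j(x)=0\ \ (j=2,\dots,m),\quad x\in X,\quad\text{some } x_i \text{ integer}. \tag{P}
$$

Here $X=\{x\in\mathbb R^n:\ell_i(x)\ge0,\ i=1,\dots,q\}$ is a polytope with nonempty interior. We set $F=(f_1,\dots,f_m)$ and consider tolerances of the form

$$
\tau(x)=\epsilon+\max\{0,h_1(x),\dots,h_s(x)\},\qquad h_i=a_i^TF+b_i,\quad \|a_i\|_1\le\tfrac12,\quad 0<\epsilon\le\tfrac13 . \tag{1.1}
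$$

An *envelope* is a finite family of compact convex subsets of $X\times\mathbb R^m$, called pieces, that covers the graph of $F$ and on which $\|z-F(x)\|_\infty\le\tau(x)$. We denote the least number of pieces by $N$.

The number $N$ is a lower bound for every method that reaches the tolerance with convex relaxations. For example, a formulation with $b$ binary variables and any number of continuous variables has $2^b\ge N$. A tree whose leaves all meet the tolerance has at least $N$ leaves, even if it branches on intermediate variables.

The form (1.1) includes the constant tolerance $\epsilon$ and relative errors. It also includes the *adapted tolerance*

$$
\tau=\epsilon+\tfrac12\mu,\qquad \mu=\max\{0,\ f_1-U,\ |f_2|,\dots,|f_m|\}, \tag{1.2}
$$

where $U$ is a target value. If a point $(x,z)$ of the envelope has $z_1\le U$ and $z_2=\dots=z_m=0$, then $\mu(x)\le\tau(x)$, and so $\mu(x)\le2\epsilon$. The relaxed problem therefore either proves that $U$ cannot be reached or finds a point that reaches it within $2\epsilon$. High accuracy is requested only near such points.

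### 1.1 Techniques for Placing Breakpoints

Special ordered sets (SOS) go back to Beale and Tomlin (1970). Leyffer et al. (2008) turn SOS approximations into envelopes and propose branch-and-refine, which branches on the original variables and rebuilds the envelope at each node. They leave open where to put the breakpoints and where to branch. Geißler et al. (2012) and Burlacu et al. (2020) refine triangulations instead.

The least number of pieces can be computed for functions of one variable. In several variables there are heuristics (Rebennack and Kallrath, 2015) and guarantees for special functions such as $xy$ (Bärmann et al., 2023). Duguet et al. (2026) report that no exact method is known in general, and they compute the first lower bounds for standard bivariate instances.

In approximation theory, optimal anisotropic meshes for a scalar function are described asymptotically through the determinant of its Hessian (Chen et al., 2007; Mirebeau, 2010). Greedy bisection attains this order for strictly convex bivariate functions (Mirebeau and Cohen, 2012). These estimates are limits for a fixed function, and they do not determine the order when the determinant vanishes identically. Instance-optimal coverings are known for convex bodies (Arya et al., 2023). We know of no earlier result that brings triangulations or trees within a polylogarithmic factor of $N$ for general nonconvex systems.

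We prove three results, all in fixed dimension.

1. For analytic $F$ and every tolerance (1.1), an SOS envelope on one triangulation has at most $N\log^{O(1)}(1/\epsilon)$ pieces. The bound is uniform over polynomial maps with bounded degree and bounded data (Theorem 3.3).
2. For polynomial $F$ of bounded degree and a constant tolerance, a rescaled branch-and-refine method has at most $N\log^{O(1)}N$ leaves (Theorem 4.2).
3. For the adapted tolerance, every tree that branches on hyperplanes can need polynomially more pieces than a triangulation (Theorem 4.3).

Section 2 describes the largest piece available at a point and derives a lower bound on $N$. Section 3 constructs the triangulation, and Section 4 treats trees.

### 1.2 Triangulations and Trees

Take a face-to-face triangulation of $X$ with breakpoints $x^k$ and error bounds $e^k$. Its *SOS envelope* is

$$
x=\sum_k\lambda^kx^k,\qquad \Big\|z-\sum_k\lambda^kF(x^k)\Big\|_\infty\le\sum_k\lambda^ke^k,\qquad \sum_k\lambda^k=1,\quad\lambda\ge0, \tag{1.3}
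$$

where the nonzero $\lambda^k$ belong to one simplex. This is the construction of Leyffer et al. (2008), applied to $F$ as a whole. Let $N_{\rm SOS}$ be the least number of simplices for which (1.3) is an envelope.

A *tree* starts from $X$ and repeatedly cuts a cell into two closed cells by a hyperplane. It meets the tolerance if the convex hulls of the graph of $F$ over its leaves form an envelope. Let $N_{\rm tree}$ be the least number of leaves of such a tree. Both $N_{\rm SOS}$ and $N_{\rm tree}$ are at least $N$.

**Example 1.1** *Let $F(x)=(x_1+\dots+x_n)^2$ on $[0,1]^n$, with $\tau=\epsilon$. Parallel slabs give $N=O(\epsilon^{-1/2})$. A box that meets the tolerance has sides of length at most $2\sqrt\epsilon$. Branching on single variables therefore needs $\Omega(\epsilon^{-n/2})$ leaves, wherever the branches are placed.*

The pieces must thus be oriented to suit $F$. The best orientation may vary from point to point and need not be unique, and long thin pieces with different orientations do not fit together. The next sections deal with this difficulty.

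## 2 Local Shape of Nonlinear Functions

In this section we attach to each point a convex problem whose solution is the largest useful piece at that point. In Sections 2 and 3 we make the following assumption.

**Assumption 2.1** *For some $d\ge2$, the map $F$ is of class $C^{d+1}$ on a bounded convex open set $\Omega\supset X$. The numbers $|b_i|$ and the derivatives of $F$ of orders $0,\dots,d$ are bounded by $\kappa$. Moreover, for all $j$, $x\in\Omega$, and $|u|\le1$,*

$$
|D^{d+1}f_j(x)[u,\dots,u]|\le\kappa\sum_{k=2}^d|D^kf_j(x)[u,\dots,u]| . \tag{2.1}
$$

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $n,m,s,d,\kappa,X$, and $\Omega$. We put $L=\log(1/\epsilon)$.

For polynomials of degree at most $d$, the left side of (2.1) vanishes. Trigonometric and other analytic functions are covered by a standard Noetherian argument; compare Françoise and Yomdin (1997).

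**Proposition 2.2** *Every map that is real analytic on a neighborhood of $X$ satisfies Assumption 2.1 for some $\Omega$, $d$, and $\kappa$.*

**Proof.** Fix $j$ and put $H_k(x,u)=D^kf_j(x)[u,\dots,u]$. The polynomials in $u$ whose coefficients are analytic germs at $x_0$ form a Noetherian ring. Hence, for some $d$, we have $H_{d+1}=\sum_{k=2}^dc_kH_k$ near $x_0$, with $c_k$ in this ring. Applying $u\cdot\nabla_x$ gives such an identity for every larger $d$ on the same neighborhood. Finitely many neighborhoods, on which the $c_k$ are bounded for $|u|\le 1$, cover $X$. □

For a multilinear form $H$ and a matrix $Q$, let $H\circ Q$ be the form $H[Q\,\cdot,\dots,Q\,\cdot]$. Forms and lists of forms carry the Euclidean norm of their coefficient arrays, and matrices carry the operator norm. Let $J(x)$ be the list of all $D^kf_j(x)$ with $2\le k\le d$.

The norm of a symmetric form is equivalent to the maximum of $|H[u,\dots,u]|$ over $|u|\le1$. If $\|Q\|\le C$, then (2.1) therefore bounds the $t$-derivative of $J(x+tQu)\circ Q$ by $C|u|$ times its norm. By Gronwall's inequality, for $x$ and $x+Qu$ in $\Omega$,

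$$
\|J(x+Qu)\circ Q-J(x)\circ Q\|\le(e^{C|u|}-1)\,\|J(x)\circ Q\|. \tag{2.2}
$$

Let $B$ be the Euclidean unit ball. A *shape* is an ellipsoid $QB$, represented by an invertible matrix $Q$, and $\det Q$ stands for $|\det Q|$. By the singular value decomposition, any two shapes have representatives $Q_0$ and $Q_1=Q_0\operatorname{diag}(\sigma_i)$ with $\sigma_i>0$. Their distance is $(\sum_i\log^2\sigma_i)^{1/2}$, and the geodesic between them is $Q_t=Q_0\operatorname{diag}(\sigma_i^t)$. This space has nonpositive curvature (Bhatia, 2007, Chapter 6): for $0\le t\le1$,

$$
\operatorname{dist}(I,Q_t)^2\le(1-t)\operatorname{dist}(I,Q_0)^2+t\operatorname{dist}(I,Q_1)^2-t(1-t)\operatorname{dist}(Q_0,Q_1)^2 . \tag{2.3}
$$

For $x\in\Omega$, let $\Phi(x,Q)$ be the largest of the numbers

$$
\left(\frac{\|D^kf_j(x)\circ Q\|}{\tau(x)}\right)^{1/k}\ (2\le k\le d),\qquad
\frac{|Q^T\nabla h_i(x)|}{\tau(x)+|h_i(x)|},\qquad
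\frac{|Q^T\nabla\ell_i|}{\epsilon+|\ell_i(x)|}. \tag{2.4}
$$

The first terms control the nonlinearity of $F$; ellipsoids fitted to derivative tensors appear in Cao (2007). The other terms control the tolerance and the distance to the boundary, as Dikin ellipsoids do in interior-point methods. We have

$$
\Phi(x,rQ)=r\Phi(x,Q)\ \ (r>0),\qquad \Phi(x,Q)\ge c\|Q\|,\qquad \Phi(x,I)\le C/\epsilon, \tag{2.5}
$$

where the middle bound holds because the $\nabla\ell_i$ span $\mathbb R^n$. We define

$$
V(x)=\max\{\det Q:\Phi(x,Q)\le1\},\qquad \mathcal I=\int_X\frac{dx}{V(x)} .
$$

**Lemma 2.3** *(i) The function $\log\Phi(x,\cdot)$ is 1-Lipschitz and convex along geodesics.*

*(ii) If $x\in X$, $\Phi(x,Q)=1$, and $|u|\le c$, then $y=x+Qu$ lies in $\Omega$, and*

$$|\Phi(y,Q)-1|\le C|u|,\qquad |\tau(y)-\tau(x)|\le C|u|\,\tau(x).$$

**Proof.** (i) The Lipschitz bound follows from $\|H\circ g\|\le\|g\|^k\|H\|$ for a $k$-linear form. Along a geodesic, each squared numerator in (2.4) is a nonnegative combination of exponentials in $t$, and so it is log-convex. This is the convexity used by Kempf and Ness (1979).

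(ii) By (2.5), $\|Q\|\le C$, so $y\in\Omega$. Since $\|J(x)\circ Q\|\le C\tau(x)$, inequality (2.2) shows that the numerators of the first two kinds change by at most $C|u|\tau(x)$. It follows that

$$|h_i(y)-h_i(x)|\le C|u|\,(\tau(x)+|h_i(x)|).$$

If $h_i(x)<-\tau(x)$, then $h_i$ stays negative and does not affect $\tau$. Otherwise $|h_i(x)|\le\tau(x)$. This proves the bound on $\tau$.

Every denominator in (2.4) now changes by a factor $1+O(|u|)$. The quotients are at most 1 at $x$, so each changes by $O(|u|)$. One of them equals 1 at $x$, and the bound on $\Phi$ follows. □

We next show that a piece of an arbitrary envelope cannot be much larger than these ellipsoids.

**Lemma 2.4** *Let $Z\subset X$ have positive volume. Suppose that*

$$\Big\|F\Big(\sum\lambda^kx^k\Big)-\sum\lambda^kF(x^k)\Big\|_\infty\le t$$

*for all convex combinations of points of $Z$. Then there is an ellipsoid $x_0+QB\subset\operatorname{conv}Z$ such that $Z\subset x_0+CQB$ and $\|J(x)\circ Q\|\le Ct$ on $\operatorname{conv}Z$. In particular, $\det Q\ge c\operatorname{vol}Z$. For polynomial maps of degree at most $d$, the constants do not depend on the coefficients.*

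**Proof.** Choose a simplex with vertices in $Z$ whose volume is at least half the supremum. The barycentric coordinates of every point of $Z$ are then at most 2 in absolute value. The largest ellipsoid $x_0+QB$ in the simplex therefore satisfies $Z\subset x_0+CQB$. On the simplex, $F$ is within $t$ of its affine interpolant.

Fix $j$ and $|u|\le1$. Put $\phi(r)=f_j(x_0+rQu)$ and $\omega=\sum_{k=2}^d|\phi^{(k)}(0)|$. By (2.1) and Gronwall's inequality, $|\phi^{(d+1)}|\le C\omega$ on $[-1,1]$. On $[-a,a]$, with $a\le1$, the Taylor polynomial of degree $d$ is at distance at least $ca^d\omega$ from every affine function. The remainder is at most $Ca^{d+1}\omega$. Taking $a$ to be a small constant gives $\omega\le Ct$.

Thus $\|J(x_0)\circ Q\|\le Ct$, and (2.2) extends this bound to $\operatorname{conv}Z$. □

**Proposition 2.5** *Under Assumption 2.1, $\mathcal I\le CL^{1+s+q}N$.*

**Proof.** Suppose that the points $(x^k,F(x^k))$ lie in one piece. Let $(x,z)$ be a convex combination of them, and put $e=\|z-F(x)\|_\infty$. Since $\|a_i\|_1\le\frac12$, we have $e\le\tau(x)\le\sum\lambda^k\tau(x^k)+e/2$. Hence

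$$
e\le\tau(x)\le2\sum_k\lambda^k\tau(x^k). \tag{2.6}
$$

Classify the points $x\in X$ by a piece that contains $(x,F(x))$ and by the powers of two $t,t_i,t_i'$ such that

$$
\tau\in[t,2t),\qquad \tau+|h_i|\in[t_i,2t_i),\qquad \epsilon+\ell_i\in[t_i',2t_i').
$$

For an optimal envelope there are at most $CL^{1+s+q}N$ classes. Let $Z$ be a class of positive volume. By (2.6), Lemma 2.4 applies with $4t$ and gives $x_0$ and $Q$.

On $\operatorname{conv}Z$ we have $|h_i|\le2t_i+2t\le4t_i$ and $0\le\ell_i\le2t_i'$. Together with $\|J\circ Q\|\le Ct$, this gives $|Q^T\nabla h_i|\le Ct_i$, first at $x_0$ and then on $Z$. It also gives $|Q^T\nabla\ell_i|\le Ct_i'$. Thus $\Phi(x,Q)\le C$ on $Z$, and so $V\ge c\operatorname{vol}Z$ on $Z$. Each class contributes at most $C$ to $\mathcal I$. □

## 3 Near-Optimal Envelopes with Special Ordered Sets

In this section we match the lower bound by a triangulation. We first select a nearly largest shape at every point, and we then fit simplices to these shapes.

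### 3.1 A Slowly Varying Shape

The largest shape need not be unique or continuous in $x$. A weak penalty removes this problem at the cost of a constant factor in volume. For $x\in\Omega$, let $Q_x$ minimize

$$
G_x(Q)=\log\Phi(x,Q)+L^{-2}\operatorname{dist}(I,Q)^2\quad\text{subject to}\quad\det Q=1 . \tag{3.1}
$$

The objective is coercive, and it is strictly convex along geodesics by Lemma 2.3 and (2.3). The minimizer therefore exists and is unique. We set $S(x)=Q_x/\Phi(x,Q_x)$, so that $\Phi(x,S(x))=1$.

**Proposition 3.1** *For all $x\in X$ and $\delta,r\in(0,1]$:*

*(i) $\det S(x)\ge cV(x)$.*

*(ii) If $y=x+S(x)u$ and $|u|\le c\delta^2L^{-2}$, then $\operatorname{dist}(S(x),S(y))\le\delta$.*

*(iii) $\operatorname{vol}\big(X\cap(x+rS(x)B)\big)\ge cr^n\det S(x)$.*

**Proof.** (i) Let $Q^*$ minimize $\Phi(x,\cdot)$ subject to $\det Q=1$, so that $V(x)=\Phi(x,Q^*)^{-n}$. By (2.5), $\|Q^*\|\le C/\epsilon$, and hence $\operatorname{dist}(I,Q^*)\le CL$. The inequality $G_x(Q_x)\le G_x(Q^*)$ now gives $\Phi(x,Q_x)\le C\Phi(x,Q^*)$.

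(ii) All shapes $Q$ in this step have determinant 1. Letting $t\to0$ in (2.3), along a geodesic from $Q_x$, gives

$$G_x(Q)\ge G_x(Q_x)+L^{-2}\operatorname{dist}(Q,Q_x)^2 .$$

If $\operatorname{dist}(Q,Q_x)\le1$, then $y=x+Qu'/\Phi(x,Q)$ with $|u'|\le e^2|u|$. Lemma 2.3 then gives $|G_y(Q)-G_x(Q)|\le C|u|$.

Let $\rho\le1$ satisfy $2C|u|<\rho^2L^{-2}$. On the sphere of radius $\rho$ about $Q_x$, the function $G_y$ exceeds $G_y(Q_x)$. By convexity, $Q_y$ lies inside this sphere. Lemma 2.3 also shows that $\log\Phi(y,Q_y)$ and $\log\Phi(x,Q_x)$ differ by at most $C\rho$. We take $\rho=c\delta$.

(iii) Represent $S(x)$ by a matrix with orthogonal columns. Suppose that one column has length $\sigma<\epsilon$, and stretch it to length $\epsilon$ to obtain $S'$. In the numerators of (2.4), the coefficients that involve this column are at most $C\epsilon$, and the others are unchanged. All denominators are at least $\epsilon$. Hence $\Phi(x,S')\le C$, and (i) gives $\epsilon/\sigma\le C$. Thus $S(x)B\supset c\epsilon B$.

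Fix an interior point $\bar x$ of $X$, and put $x'=x+c'r\epsilon(\bar x-x)$ with a small constant $c'$. Then $x'\in x+\frac r2S(x)B$ and $\ell_i(x')\ge cr(\epsilon+\ell_i(x))$. Since $|S(x)^T\nabla\ell_i|\le\epsilon+\ell_i(x)$, an ellipsoid $x'+c''rS(x)B$ lies in both $X$ and $x+rS(x)B$. □

### 3.2 Placing the Breakpoints

A slowly varying shape can be followed by a mesh. We use the idea of Boissonnat et al. (2015), which is to place the points so that the Delaunay triangulations for nearby metrics agree. The Appendix contains a proof of the version that we need.

**Lemma 3.2** *There is $\delta>0$, depending only on $n$, with the following property. Let $M$ be a field of shapes that is continuous on $X$. Suppose that, for every $x\in X$, the field is defined on $x+1000M(x)B$ and stays within distance $\delta$ of $M(x)$ there. Suppose also that, for some $\beta>0$ and every $x\in X$,*

$$\operatorname{vol}\big(X\cap(x+M(x)B)\big)\ge\beta\det M(x).$$

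*Then $X$ has a triangulation with at most $C\beta^{-1}\int_Xdx/\det M(x)$ simplices, each contained in $x+8M(x)B$ for some $x\in X$.*

### 3.3 Comparison with Arbitrary Envelopes

**Theorem 3.3** *Under Assumption 2.1, for every tolerance of the form (1.1),*

$$
cL^{-(1+s+q)}\,\mathcal I\ \le\ N\ \le\ N_{\rm SOS}\ \le\ CL^{2n}\,\mathcal I .
$$

*In particular, $N_{\rm SOS}\le CN\log^{2n+1+s+q}(1/\epsilon)$.*

**Proof.** The first inequality is Proposition 2.5. For the last, let $M=rS$, where $r=cL^{-2}$ with $c$ small. Proposition 3.1 verifies the hypotheses of Lemma 3.2 with a constant $\beta$. It also bounds the number of simplices by $Cr^{-n}\mathcal I$.

Consider a simplex contained in $x+8rS(x)B$. By Lemma 2.3, $\tau$ lies between $0.9\,\tau(x)$ and $1.1\,\tau(x)$ on this ellipsoid, and $\|D^2f_j\circ S(x)\|\le C\tau(x)$ there. The interpolation error is thus at most $Cr^2\tau(x)\le\tau(x)/8$.

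Set $e^k=\tau(x^k)/4$. Over this simplex, (1.3) contains the graph, because $0.9/4>1/8$. Its error is at most $(1/8+1.1/4)\tau(x)<0.9\,\tau(x)$, so it meets the tolerance. □

The logarithmic formulation of Vielma et al. (2010) models this envelope with $\log_2N+O(1+\log L)$ binary variables. No formulation with binary variables and convex constraints meets the tolerance with fewer than $\log_2N$.

## 4 A Rescaled Branch-and-Refine Method

A tree is more restricted than a triangulation, because each cut crosses its whole cell. In Sections 4.1–4.3 we show that this restriction costs little when the tolerance is constant. There, $F$ is any polynomial map of degree at most $d$, and the constants depend only on $n,m,d$, and $X$. We divide $F$ by $\epsilon$, so that the tolerance is 1.

### 4.1 Branching and Refinement Rules

We call a shape $E$ *flat at $x$* if $\|J(x)\circ E\|\le1$. In that case, $F$ is within $1/4$ of its tangent map on $x+\frac12EB$. Every cell inside this ellipsoid therefore meets the tolerance.

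Each node carries a cell $D$ and a matrix $Q$, which defines local variables $\xi=Q^{-1}x$. We branch at the midpoint of the range of a local variable. When all ranges are short, we move $Q$ a small step toward a flat shape. The method has one parameter, $T$.

> **Algorithm 1**
>
> Place $(X,I)$ on the stack. While the stack is not empty, remove a node $(D,Q)$ and proceed as follows.
>
> 1. **Branch.** If some $\xi_i$ has a range longer than $1/T$ on $D$, cut $D$ at the midpoint of that range. Place both parts on the stack with the same $Q$, and skip the remaining steps.
> 2. **Test.** Choose $x\in D$. Find a shape $E$ of largest determinant that is flat at $x$ and satisfies $EB\subset QB$. If $D\subset x+\frac12EB$, declare $D$ a leaf.
> 3. **Refine.** Otherwise choose representatives with $E=Q\operatorname{diag}(\sigma_i)$, and place $(D,\,Q\operatorname{diag}(\sigma_i^{1/T}))$ on the stack.

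The problem in Step 2 is convex along geodesics. When the method is used to solve (P), the usual fathoming rules can be added, and they only remove nodes.

### 4.2 A Potential Function

Step 3 uses information from a single point. We must show that the new variables also leave room for large flat shapes at all other points of the cell. To do so, we express the size of these shapes through polynomial invariants, which are needed only in the analysis.

Consider pairs $w=(J,A)$, where $J$ is a list of symmetric forms of the same type as $J(x)$ and $A$ is an $n\times n$ matrix, regarded as a list of linear forms. A matrix $g$ acts by $w\circ g=(J\circ g,Ag)$. We use two classical facts.

- The polynomials in $w$ that are invariant under $SL_n$ are generated by finitely many nonconstant polynomials $P_j$ (Hilbert, 1893). These can be taken real and homogeneous in each form and in $A$.
- If $w$ is real and all $P_j(w)$ vanish, then $\inf\{\|w\circ g\|:g\in SL_n(\mathbb R)\}=0$. This is due to Hilbert (1893) over $\mathbb C$ and to Birkes (1971) over $\mathbb R$.

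We include the determinant of $A$ among the $P_j$. By homogeneity, $|P_j(w\circ g)|=|\det g|^{\alpha_j}|P_j(w)|$ with $\alpha_j>0$. We put

$$
\Pi(w)=\max_j|P_j(w)|^{1/\alpha_j},\qquad\text{so that}\qquad\Pi(w\circ g)=|\det g|\,\Pi(w),
$$

and we define

$$
\Psi(x,Q)=\max\big\{\Pi\big(J(x+Qu),AQ^{-1}\big):u\in\mathbb C^n,\ A\in\mathbb C^{n\times n},\ |u|\le1,\ \|A\|\le1\big\}.
$$

This number is positive and depends only on $x$ and the shape $QB$.

**Lemma 4.1** *The function $\Psi$ has the following properties.*

*(a) Some shape $E$ with $EB\subset QB$ is flat at $x$ and has $\det E\ge c/\Psi(x,Q)$.*

*(b) If $E$ is flat at $x$, then $\Psi(x,E)\le C/\det E$.*

*(c) Along a geodesic, $\Psi(x,Q_t)\le\Psi(x,Q_0)^{1-t}\Psi(x,Q_1)^t$.*

*(d) $\Psi(x+Qu,Q)\le(1+|u|)^C\Psi(x,Q)$.*

*(e) $\Psi(x,I)\le CN$ for all $x\in X$.*

**Proof.** (a) We claim that for real $w$ with $\Pi(w)\le1$, some $g\in SL_n(\mathbb R)$ gives $\|w\circ g\|\le C$. Otherwise there are $w_k$ with $\Pi(w_k)\le1$ and $\nu_k=\inf_g\|w_k\circ g\|\to\infty$. Choose $g_k$ with $\|w_k\circ g_k\|\le2\nu_k$, and let $w$ be a limit point of $(w_k\circ g_k)/\nu_k$. All $P_j$ vanish at $w$, but $\|w\circ g\|\ge1$ for all $g\in SL_n(\mathbb R)$. This contradicts the second fact above.

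Apply the claim to $(J(x),Q^{-1})\circ\Psi(x,Q)^{-1/n}I$. For small $c$, the matrix $E=c\,\Psi(x,Q)^{-1/n}g$ satisfies $\|J(x)\circ E\|\le1$ and $\|Q^{-1}E\|\le1$.

(b) We have $\Pi(J(x+Eu),AE^{-1})=\Pi(J(x+Eu)\circ E,A)/\det E$. The argument on the right is bounded, by Taylor's formula.

(c) Fix $j$, $u$, and $A$, and let $Q_\zeta=Q_0\operatorname{diag}(\sigma_i^\zeta)$ for complex $\zeta$. The function $P_j(J(x+Q_\zeta u),AQ_\zeta^{-1})$ is holomorphic and bounded on the strip $0\le\operatorname{Re}\zeta\le1$. On the two boundary lines, $Q_\zeta$ is $Q_0$ or $Q_1$ times a unitary matrix. The function is therefore bounded there by $\Psi(x,Q_0)^{\alpha_j}$ and $\Psi(x,Q_1)^{\alpha_j}$, respectively. Hadamard's three-lines theorem gives the result.

(d) The maximum modulus of a polynomial of degree $k$ on a complex ball grows by at most the factor $R^k$ when the radius is multiplied by $R\ge1$.

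(e) Fix a piece of an optimal envelope, and let $Z$ be the set of $x$ for which it contains $(x,F(x))$. If $\operatorname{vol}Z>0$, Lemma 2.4 gives $Q$ with $\|Q\|\le C$, $\det Q\ge c\operatorname{vol}Z$, and $\|J\circ Q\|\le C$ on $Z$. For $\|A\|\le1$ and $x\in Z$, it follows that

$$\Pi(J(x),A)=\Pi(J(x)\circ Q,AQ)/\det Q\le C/\operatorname{vol}Z .$$

Hence $\int_X|P_j(J(x),A)|^{1/\alpha_j}dx\le CN$. For polynomials $p$ of bounded degree, the maximum of $|p|^{1/\alpha_j}$ on a fixed complex ball is at most $C\int_X|p|^{1/\alpha_j}$, by homogeneity and compactness. □

### 4.3 Complexity Proof

**Theorem 4.2** *There are constants $C_0$ and $C$, depending only on $n,m,d$, and $X$, with the following property. For every polynomial map of degree at most $d$, every constant tolerance, and every $T\ge C_0\log(2N)$, Algorithm 1 meets the tolerance with at most $NT^C$ leaves. In particular,*

$$N\le N_{\rm tree}\le N\big(C_0\log(2N)\big)^C .$$

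**Proof.** We first follow one path of the tree, and then we count the leaves. Let $x_k,Q_k,E_k$ be the data at the successive executions of Step 2 on the path, so that $Q_0=I$. Put

$$\psi_k=\log\Psi(x_k,Q_k),\qquad\Delta_k=\psi_k+\log\det Q_k .$$

By Lemma 4.1(e), $\Delta_0=\psi_0\le\log(CN)$. The singular values of $Q_k^{-1}E_k$ are at most 1. By (a), each of them is at least

$$
\det E_k/\det Q_k\ge ce^{-\Delta_k}. \tag{4.1}
$$

Suppose that the right side of (4.1) is at least $e^{-T}$. Then $Q_{k+1}B\supset e^{-1}Q_kB$, and hence $|Q_{k+1}^{-1}(x_{k+1}-x_k)|\le e\sqrt n/T$. Properties (b), (c), and (d) give

$$\psi_{k+1}\le\Big(1-\frac1T\Big)\psi_k-\frac1T\log\det E_k+\frac CT .$$

We also have $\log\det Q_{k+1}=(1-\frac1T)\log\det Q_k+\frac1T\log\det E_k$. Using (a) for the first inequality below and this identity for the second, we obtain

$$
\psi_{k+1}\le\psi_k+\frac{C_1}T,\qquad\Delta_{k+1}\le\Big(1-\frac1T\Big)\Delta_k+\frac{C_1}T . \tag{4.2}
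$$

By induction, $\Delta_k\le(1-1/T)^k\log(CN)+C_1$. When $C_0$ is large, this bound keeps the right side of (4.1) above $e^{-T}$, so the supposition holds at every step.

For $k\ge T\log T$ we get $\Delta_k\le1+C_1$, and so $E_kB\supset cQ_kB$. The cell lies in $x_k+(\sqrt n/T)Q_kB$, so it is a leaf when $C_0$ is large. Every path therefore ends by $k=\lceil T\log T\rceil$. By (4.2) and (a), each leaf satisfies

$$
\det Q\ge\det E\ge c/(NT^C). \tag{4.3}
$$

A path has $O(\log T)$ branchings before its first refinement. After a refinement, all ranges are at most $e\sqrt n/T$, so only $O(1)$ branchings precede the next test. Each path thus has at most $CT^2$ branchings.

To count the leaves, we give each node the weight $W=\operatorname{vol}(D+T^{-3}QB)$. A refinement does not increase $W$. At a branching, the convex body $D+T^{-3}QB$ has width more than $1/T$ in the variable $\xi_i$. It contains the bodies of both children, and these overlap only in a slab of width $2T^{-3}$.

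A cross-section of a convex body has volume at most $n$ times the volume of the body divided by the width. The weights of the children therefore sum to at most $(1+2nT^{-2})W$. Consequently, the total weight of the leaves is at most $C(1+2nT^{-2})^{CT^2}$, which is bounded by a constant. By (4.3), each leaf has weight at least $cT^{-3n}/(NT^C)$. The bound follows. □

The value of $N$ need not be known. A uniform grid gives an upper bound on $N$, and hence a valid $T$.

The theorem also applies, with a larger loss, to an infinitely differentiable map on a box with constant tolerance $\epsilon$. Cut the box into $O(\epsilon^{-n/(d+1)})$ boxes, on each of which $F$ is within $\epsilon/4$ of a polynomial map of degree $d$. Run Algorithm 1 on these polynomials with tolerance $\epsilon/2$. Lemma 4.1(e) holds on each box with the number $N$ of $F$, since Lemma 2.4 applies to the polynomial with $t=3\epsilon/2$. As $d$ is arbitrary, $N_{\rm tree}=O(\epsilon^{-\eta}N)$ for every $\eta>0$.

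### 4.4 Comparison with SOS Envelopes

Theorem 3.3 holds for the adapted tolerance (1.2), and one might expect the same of Theorem 4.2. This is false. In this subsection and its proof, we denote the variables by $(x,y,z,v,w,h)\in X=[-3,3]^5\times[0,1]$. Consider the minimization of $f=p_0p_1$, where

$$
p_0=(z-xy)^8+h^8(v-y^2)^2+h^{16},\qquad p_1=(z-xy-h)^8+h^8(w-x^2)^2+h^{16}.
$$

The optimal value is $U=0$, so (1.2) becomes $\tau=\epsilon+f/2$. The next theorem is proved in the Appendix.

**Theorem 4.3** *For this function and tolerance, and all sufficiently small $\epsilon$,*

$$N_{\rm SOS}\le C\epsilon^{-4/48}\log^C(1/\epsilon)\qquad\text{and}\qquad N_{\rm tree}\ge c\,\epsilon^{-5/48}.$$

The function is small near two nearby saddle surfaces. Good pieces follow one family of straight lines on the first surface and the other family on the second. A triangulation can change orientation across the gap, whereas a tree must cut many of the lines. This configuration comes from Chazelle (1984), and Paterson and Yao (1990) use it to bound binary space partitions.

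## 5 Conclusion

In fixed dimension, the convex problem (3.1) places the breakpoints of an analytic system nearly optimally, for constant and for adapted tolerances. Overlapping pieces and auxiliary continuous variables save at most a polylogarithmic factor in the number of pieces. For polynomial systems and a constant tolerance, midpoint branching is also nearly optimal, provided that the variables are rescaled along the tree. For adapted tolerances, triangulations can be polynomially smaller than all trees that branch on hyperplanes.

These results count the pieces needed for a two-sided error bound. A solver may fathom a node through a one-sided bound before the tolerance is met, and our lower bounds do not limit such savings. Our constants also grow with the dimension. It remains open how many of the logarithmic factors are necessary and how large the gap in Theorem 4.3 can be.

## A Proofs of the Triangulation Lemma and of the Comparison

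**Proof of Lemma 3.2** Write $|u|_x=|M(x)^{-1}u|$ and $B(x,r)=x+rM(x)B$. Let $X'$ be the union of the sets $B(x,100)$ over $x\in X$. By hypothesis, any two norms compared below differ by a factor $1+O(\delta)$.

Choose a maximal set of centers $c_i\in X'$ whose ellipsoids $B(c_i,1)$ are disjoint. For each $i$, choose $x_i\in X$ with $c_i\in B(x_i,100)$. By packing, the sets $X\cap B(x_i,1)$ have bounded overlap. Each contributes at least $c\beta$ to $\int_Xdx/\det M$. The number of centers is therefore at most $C\beta^{-1}\int_Xdx/\det M$.

We now choose points $p_i\in B(c_i,1/2)$ one at a time. In the norm $|\cdot|_{c_i}$, we require $p_i$ to be at distance at least $\eta$ from

- the affine hull of any $n$ or fewer earlier points in $B(c_i,200)$, and
- the sphere through any $n+1$ affinely independent earlier points in $B(c_i,200)$.

There are boundedly many conditions, and each excludes a fraction $O(\eta)$ of $B(c_i,1/2)$. The choice is thus possible for some $\eta=\eta(n)>0$.

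Let $x\in X$, and take $n+2$ of the points in $B(x,60)$, the last chosen being $p_i$. In the coordinates $M(x)^{-1}(p-x)$, consider the determinant with rows $(1,p,|p|_y^2)$. Its sign decides whether one of the points lies inside the $|\cdot|_y$-sphere through the others.

For $y=c_i$, this determinant is, up to sign, the product of two factors. One is the orientation determinant of the first $n+1$ points, of modulus at least $c\eta^n$. The other is the power of $p_i$ with respect to their sphere, of modulus at least $\eta^2$. Replacing $c_i$ by any $y\in B(x,60)$ changes the determinant by $O(\delta)$. For small $\delta$, it is therefore nonzero and has the same sign for all these $y$.

Let $\mathcal T_x$ be the Delaunay triangulation, for $|\cdot|_x$, of the points in $B(x,50)$. By maximality, every point of $X'$ is within local distance 3 of some $p_i$. Every closed $|\cdot|_x$-ball of radius 4 that contains $x$ thus has a point $p_i$ in its interior. It follows that $\mathcal T_x$ covers $x$, and that the circumball of each $n$-simplex containing $x$ has radius at most 4. This circumball lies in $B(x,8)$, so it has no $p_i$ in its interior.

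Let $\mathcal T$ consist of these simplices, for all $x\in X$. If $\Sigma\in\mathcal T$ and $y\in\Sigma\cap X$, the stability of the signs shows that $\Sigma\in\mathcal T_y$. Two simplices of $\mathcal T$ that meet in $X$ therefore meet in a common face. Hence the polytopes $\Sigma\cap X$ form a face-to-face subdivision of $X$.

Each $p_i$ is a vertex of boundedly many simplices, and each $\Sigma\cap X$ has at most $n+1+q$ facets. The barycentric subdivision is the required triangulation. □

**Proof of Theorem 4.3** Put $\delta=\epsilon^{1/24}$, $s_0=z-xy$, and $s_1=s_0-h$.

*Upper bound.* Consider a point $\xi\in X$ with $|s_1|\ge|s_0|$. The other case is symmetric, under the exchange of $x,v,s_0$ with $y,w,s_1$. Put $R=|s_0(\xi)|+h(\xi)$. Then $R\le3|s_1(\xi)|$, so $p_1(\xi)\ge cR^8$.

Let $y_0$ be a multiple of $\delta^2$ nearest to $y(\xi)$. Define a polytope $D\subset X$ by $|y-y_0|\le\delta^2$ and by upper bounds on

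$$|z-xy_0|,\qquad|v-2y_0y+y_0^2|,\qquad h .$$

To obtain these bounds, we take the values at $\xi$, add $\delta^2$, $\delta^4$, and $\delta^2$, respectively, and round up to powers of two. Only $O(\delta^{-2}L^3)$ polytopes arise.

On $D$, the quantities $|s_0|$, $|v-y^2|$, and $h$ are at most a constant times their values at $\xi$, plus $C\delta^2$, $C\delta^4$, and $C\delta^2$. Since $h^8\delta^8\le h^{16}+\delta^{16}$ and $p_1\le C(|s_0|+h)^8$, we get

$$\max_Df\le C\,(p_0(\xi)+\delta^{16})(p_1(\xi)+\delta^{16}).$$

If $R\ge\delta$, then $p_0(\xi)$ and $p_1(\xi)$ are both at least $c\delta^{16}$. If $R<\delta$, then both are at most $C\delta^8$. In either case, $\max_Df\le C(f(\xi)+\delta^{24})\le C\tau(\xi)$.

After an affine change of coordinates, $D$ lies between concentric balls of radii 1 and 6. Since $f$ has fixed degree, its gradient on $D$ is then at most $C\max_Df$. We can therefore split $D$, independently of $\xi$, into boundedly many convex parts on which $f$ varies by at most $\tau(\xi)/10$. The part that contains $\xi$, times the range of $f$ on it, is a valid piece. Hence $N\le C\delta^{-2}L^3$, and Theorem 3.3 gives the bound on $N_{\rm SOS}$.

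*Lower bound.* Take a tree that meets the tolerance, and restrict attention to the slice $h=\delta$. In the coordinates $(x,y,z,v,w)$, define the *red plane* of level $\bar y$ and the *blue plane* of level $\bar x$ as the sets of points of $X$ of the form

$$(x,\ \bar y,\ x\bar y,\ \bar y^2,\ w)\qquad\text{and}\qquad(\bar x,\ y,\ \bar xy+\delta,\ v,\ \bar x^2).$$

On these planes, $f\le C\epsilon$.

Suppose that a leaf meets the red planes of levels $\bar y$ and $\bar y'$. By (2.6), $f\le C\epsilon$ on a segment that joins them. On this segment, $\max p_0\cdot\max p_1\le C\max f$, because the degrees are fixed. Also $p_1\ge\delta^8$ at its endpoints, so $p_0\le C\delta^{16}$ throughout. At the midpoint, $v-y^2=(\bar y-\bar y')^2/4$. Hence $|\bar y-\bar y'|\le C\delta^2$.

The same argument applies to blue planes. We keep only the levels in $K\delta^2\mathbb Z$, for a large constant $K$. Each leaf then meets at most one plane of each color.

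Let $\rho=(\delta/\eta)^{1/2}$, where $\eta$ is a small constant. For each *block center* $(x_0,y_0)\in(2\rho\mathbb Z)^2\cap[-1,1]^2$, introduce affine coordinates by

$$
\begin{gathered}
x=x_0+\rho\hat x,\qquad y=y_0+\rho\hat y,\qquad z=x_0y_0+\rho(x_0\hat y+y_0\hat x)+\rho^2\hat z,\\
v=y_0^2+2\rho y_0\hat y+\rho^2\hat v,\qquad w=x_0^2+2\rho x_0\hat x+\rho^2\hat w .
\end{gathered}
$$

The planes keep their form, with $\eta$ in place of $\delta$. A *red patch* is the part of a red plane with $|\hat x|,|\hat w|\le1$. A *blue patch* is the part of a blue plane with $|\hat y|,|\hat v|\le1$. For small $\epsilon$, these are full parallelograms inside $X$. We form four groups of patches, according to color and to whether the new level lies in $[-\frac12,-\frac14]$ or in $[\frac14,\frac12]$. Each group has at least $c\rho/\delta^2$ patches.

Choose one patch from each group. We claim that, for small $\eta$, no nonzero affine function is nonnegative on some of the four and nonpositive on the rest, with both sets nonempty. Otherwise compactness would give such a function for $\eta=0$, with levels in the same intervals.

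In that limit, each red patch meets each blue patch at a point relatively interior to both. Some red patch and some blue patch have opposite signs. The function vanishes at their common point, and hence on both patches. It then vanishes at an interior point of each remaining patch, and hence on all four. The four patches affinely span $\mathbb R^5$, which is a contradiction.

Call a patch *crossed* if some node contains it and the hyperplane of that node strictly separates two of its points. No leaf contains all four chosen patches. Some node therefore contains all four while neither of its children does. By the claim, one of the four is crossed at this node.

Since the choice was arbitrary, all patches of at least one group are crossed. Summing over the blocks gives at least $c\rho^{-2}\cdot\rho/\delta^2\ge c\delta^{-5/2}$ crossed patches.

The patches in a red plane lie in the strip $|w-x^2|\le2\rho^2$, over nonoverlapping intervals of $x$ of length $2\rho$. A line meets this strip over at most two intervals of $x$, of total length $O(\rho)$. One node thus crosses only $O(1)$ patches of a given plane. The same holds for blue planes.

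A plane with $k$ crossed patches therefore meets both children of at least $ck$ nodes, and so it meets at least $ck$ leaves. Each leaf meets at most two planes. Hence $N_{\rm tree}\ge c\delta^{-5/2}=c\epsilon^{-5/48}$. □
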